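\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\tp}{^{\top}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\LQ}{L_{\mathrm{DQC}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Directional quantile classifiers are universally Bayes optimal\\ if and only if the dimension is odd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
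We determine the lowest misclassification rate that directional quantile classifiers can reach when quantile levels, directions and weights are optimised together. The two populations may have any distinct densities. If the number of variables is odd, this rate always equals the Bayes rate. If it is even, the worst-case excess over the Bayes rate is exactly the product of the prior probabilities. Thus two balanced populations can be perfectly separable while every directional quantile classifier misclassifies nearly a quarter of the observations, or more. We also construct a sample classifier that is strongly Bayes consistent for all such populations precisely when the dimension is odd. In even dimension, it becomes so after one variable of pure noise is appended to the data.
\end{abstract}

\section{Introduction}
\label{sec:1}

Quantile classifiers assign an observation to the population whose quantiles are nearest to it. The first rules of this kind used componentwise medians \citep{HTX09} and componentwise quantiles at a common level \citep{HV16}. \citet{LM20} gave each variable its own weight, and \citet{BHV25} its own level and scale. To account for dependence, \citet{FGV22} replaced the variables with linear projections. Their directional quantile classifier (DQC) is based on a weighted sum of distances from the directional quantiles of \citet{KM12}, taken over any number of levels and directions.

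These methods are meant for populations of arbitrary shape, but they are known to reach the Bayes misclassification rate only in special cases. \citet{HV16} proved Bayes optimality for one variable when the weighted densities cross once. \citet{FGV22} carried this over to a fixed projection, where the benchmark is the Bayes rate of the projected data, and pointed out that no result was available on optimising levels and directions simultaneously. \citet{LM20} obtained the Bayes rule for independent asymmetric Laplace variables. The other guarantees in these papers concern convergence to a population version of the rule, or vanishing error when the separation between the populations grows with the dimension. Since the directional quantiles determine a distribution, it is natural to ask whether a DQC can approach the multivariate Bayes rate for every pair of populations.

In this study we answer that question. Let $\LQ$ be the infimum of the misclassification rate over all levels, directions and weights, let $L^*$ be the Bayes rate, and let $\pi_1,\pi_2$ be the prior probabilities. We find a formula for $\LQ$ and deduce that
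\begin{equation}\label{e:main}
\sup\,(\LQ-L^*)=
\begin{cases}
0 & \text{if $p$ is odd},\\
\pi_1\pi_2 & \text{if $p$ is even},
\end{cases}
\end{equation}
where the supremum is over all pairs of distinct absolutely continuous distributions on $\R^p$. No condition on moments, supports or smoothness is imposed.

A DQC can be viewed as a neural network with one hidden layer, and such networks are universal approximators \citep{Cyb89}. That theory does not apply here. The two knots of each unit of a DQC are dictated by the populations, the unit vanishes when they coincide, and there is no intercept. Our main task is to identify what these constrained units can achieve. We do so with a maximum principle along pairs of quantiles, combined with a local support theorem for the Radon transform \citep{Str82,BQ87}. The role of parity has a classical origin: Radon inversion is local only in odd dimension, and in the plane a function is not determined on a disc by its integrals over the lines that meet the disc (\citealp[Section VI.4]{Nat86}; see \citealp{Hag26}, for convex regions). In statistics, \citet{Kon22} found the same contrast when recovering a density from its spatial ranks. What we add is the exact optimal rate of the DQC, the sharp constants in \eqref{e:main}, and a sample rule that attains this rate.

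Section~\ref{sec:2} sets out the notation and defines the classifiers. The results are stated in Section~\ref{sec:3} and illustrated in Section~\ref{sec:4}, and Section~\ref{sec:5} discusses their scope. The proofs are collected in Appendix~A.

\section{Methods}
\label{sec:2}

\subsection{Notation and definitions}
\label{sec:2.1}

Throughout, the populations $\Pi_1$ and $\Pi_2$ have distributions $P_1\neq P_2$ on $\R^p$, with Lebesgue densities $f_1,f_2$ and prior probabilities $\pi_1,\pi_2>0$. We write $P=\pi_1P_1+\pi_2P_2$, $I(\cdot)$ for the indicator function, and $a_+$, $a_-$ for the positive and negative parts of $a$. For a unit vector $\bu$, $t\in\R$ and $\theta\in(0,1)$, put
\[
H(\bu,t)=\{\bx:\bu\tp\bx\le t\},\qquad G_k(t;\bu)=P_k\{H(\bu,t)\},\qquad Q_k(\theta;\bu)=\min\{t:G_k(t;\bu)\ge\theta\}.
\]
Hyperplanes are null sets, so $G_k$ is jointly continuous in $(t,\bu)$. The distance of a point $\by$ from the directional quantile $Q_k(\theta;\bu)$ is
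\[
\Phi_k(\theta;\bu\tp\by)=\bigl[\theta+(1-2\theta)I\{\bu\tp\by<Q_k(\theta;\bu)\}\bigr]\,|\bu\tp\by-Q_k(\theta;\bu)|.
\]
Differentiating this expression with respect to the quantile shows that the difference of the two distances is the oriented integral
\begin{equation}\label{e:delta}
\Delta_{\theta,\bu}(\by)=\Phi_2(\theta;\bu\tp\by)-\Phi_1(\theta;\bu\tp\by)
=\int_{Q_1(\theta;\bu)}^{Q_2(\theta;\bu)}\{I(\bu\tp\by\le t)-\theta\}\rd t .
\end{equation}

A measurable function $d$ defines the rule that assigns $\by$ to $\Pi_1$ when $d(\by)>0$ and to $\Pi_2$ otherwise. Its misclassification rate on a Borel set $A$, and the least value that any rule can achieve there, are
\[
L_A(d)=\pi_1P_1(A\cap\{d\le0\})+\pi_2P_2(A\cap\{d>0\}),\qquad L_A^*=\int_A\min(\pi_1f_1,\pi_2f_2).
\]
We omit the subscript when $A=\R^p$.

We call a halfspace $H(\bu,t)$ \emph{informative} if $G_1(t;\bu)\ne G_2(t;\bu)$. Let $\cH$ be the linear span of the constant function $1$ and the indicators of informative halfspaces. The \emph{blind set} is the closed set
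\begin{equation}\label{e:blind}
B=\{\bx: G_1(\bu\tp\bx;\bu)=G_2(\bu\tp\bx;\bu)\ \text{for every unit vector }\bu\}.
\end{equation}
A point is blind if, in every direction, it has the same rank in both populations. Equivalently, it lies on the boundary of no informative halfspace. In particular, each function in $\cH$ is constant on each connected subset of $B$.

\subsection{Jointly optimised directional quantile classifier}
\label{sec:2.2}

The DQC of \citet{FGV22} is the rule defined by a discrepancy
\begin{equation}\label{e:dqc}
d(\by)=\sum_{j=1}^{J}\omega_j\,\Delta_{\theta_j,\bu_j}(\by).
\end{equation}
Levels may be repeated, so one level can carry several directions. The weights are real numbers, and normalising them does not change the rule. Let $\cD$ be the vector space of all finite sums \eqref{e:dqc}, and define
\[
\LQ=\inf_{d\in\cD}L(d).
\]

Now let $(\bX_i,\ell_i)$, $i=1,\ldots,n$, be independent copies of $(\bX,\ell)$, where the label $\ell$ equals $1$ for $\Pi_1$ and $-1$ for $\Pi_2$, with probabilities $\pi_1$ and $\pi_2$. Define $\hat G_k$, $\hat Q_k$ and $\hat\Delta_{\theta,\bu}$ from the empirical distributions of the two classes. Let $\hat\cD_n$ consist of the finite sums $\sum_j\omega_j\hat\Delta_{\theta_j,\bu_j}$ such that
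\begin{equation}\label{e:norm}
\sum_j|\omega_j|\max\bigl\{1,|\hat Q_2(\theta_j;\bu_j)-\hat Q_1(\theta_j;\bu_j)|\bigr\}\le1 ,
\end{equation}
with $\hat\cD_n=\{0\}$ if one class is absent from the sample. Given a margin $\gamma_n>0$, we select levels, directions and weights by
\begin{equation}\label{e:erm}
\hat d_n\in\operatorname*{arg\,min}_{d\in\hat\cD_n}\ \frac1n\sum_{i=1}^nI\{\ell_i\,d(\bX_i)\le\gamma_n\}.
\end{equation}
A minimiser exists because the criterion takes finitely many values, and our results hold for any choice of it. The criterion is the training error used by \citet{HV16}, except that a correct decision with a small margin also counts as an error.

\section{Theoretical results}
\label{sec:3}

We first compute $\LQ$, then compare it with the Bayes rate, and finally turn to the sample classifier.

\subsection{Optimal misclassification rate}
\label{sec:3.1}

By duality, what a DQC can achieve is governed by the signed measures that integrate every $\Delta_{\theta,\bu}$ to zero. In general there are many of these. Two features of classification reduce their number. First, we may ignore a set of small probability, so the measure can be kept away from countably many prescribed hyperplanes. Second, where only one population is present, an approximation error in favour of that population is harmless, and this restricts the sign of the measure. The next two lemmas describe the measures that remain.

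\begin{lemma}\label{l:1}
Let $G_1,G_2$ be continuous distribution functions on $\R$ with quantile functions $Q_1,Q_2$, and let $(\alpha,\beta)$ be a connected component of $\{G_1>G_2\}$. There is a set $T\subset\R$ of at most two points with the following property. Let $\nu=\nu_1-\nu_2$, where $\nu_k$ is a finite positive measure that is absolutely continuous with respect to $\mathrm{d}G_k$, and suppose that the support of $\nu$ is compact and disjoint from $T$. Put $N(t)=\nu\{(-\infty,t]\}$ and $m=\nu(\R)$. If
\begin{equation}\label{e:annih}
\int_{Q_1(\theta)}^{Q_2(\theta)}\{N(t)-m\theta\}\rd t=0\qquad\text{for all }\theta\in(0,1),
\end{equation}
then $m=0$ and $N=0$ on $(\alpha,\beta)$.
\end{lemma}

\begin{lemma}\label{l:2}
There is a countable union $Z$ of hyperplanes, depending only on $P_1$ and $P_2$, with the following property. Let $\nu=\nu_1-\nu_2$, where $\nu_k\ll P_k$ are finite positive measures carried by a compact set $K$ disjoint from $Z$. If $\int d\rd\nu=0$ for all $d\in\cD$, then $\int h\rd\nu=0$ for all $h\in\cH$, and $|\nu|(B^c)=0$.
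\end{lemma}

\begin{theorem}\label{t:1}
In every dimension,
\begin{equation}\label{e:formula}
\LQ=L^*_{B^c}+\inf_{h\in\cH}L_B(h).
\end{equation}
The value of $\LQ$ is unchanged if the outcome $d=0$ is counted as an error for both populations.
\end{theorem}

Outside the blind set, then, the DQC can do as well as the Bayes rule, however complicated the decision boundary is. On the blind set, it can only combine indicators of informative halfspaces. For a Borel set $A$, let
\[
e(A)=\min\{\pi_1P_1(A),\pi_2P_2(A)\}-L_A^*
=\min\Bigl\{\int_A(\pi_1f_1-\pi_2f_2)_+,\ \int_A(\pi_1f_1-\pi_2f_2)_-\Bigr\}
\]
be the cost of taking a single decision on all of $A$. The space $\cH$ contains the constants, and its members are constant on connected subsets of $B$. Hence Theorem~\ref{t:1} gives
\begin{equation}\label{e:sandwich}
e(C)\le\LQ-L^*\le e(B)\qquad\text{for every closed connected }C\subseteq B.
\end{equation}

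\subsection{Odd and even dimension}
\label{sec:3.2}

It remains to find out how much the two densities can differ on the blind set.

\begin{lemma}\label{l:3}
If $p$ is odd, then $f_1=f_2$ almost everywhere on $B$. If $p$ is even, then
\[
\int_B|f_1-f_2|\le\int_{B^c}|f_1-f_2|.
\]
\end{lemma}

\begin{theorem}\label{t:2}
Fix the dimension $p$ and the prior probabilities.
\begin{enumerate}[(i)]
\item If $p$ is odd, then $\LQ=L^*$ for every pair of distinct absolutely continuous distributions.
\item If $p$ is even, then $\LQ\le L^*+\pi_1\pi_2$ for every such pair. When $\pi_1=\pi_2$, the stronger bound $\LQ\le\frac14+\frac12L^*$ holds.
\item If $p$ is even and $\epsilon>0$, there are spherically symmetric densities with compact support for which $L^*=0$ and $\LQ>\pi_1\pi_2-\epsilon$. There are also spherically symmetric, everywhere positive, infinitely differentiable densities for which $L^*<\epsilon$ and $\LQ>\pi_1\pi_2-\epsilon$.
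\end{enumerate}
In particular, \eqref{e:main} holds.
\end{theorem}

For balanced populations, part (ii) reads $\frac12-\LQ\ge\frac12(\frac12-L^*)$. In even dimension the DQC therefore retains at least half of the advantage that the Bayes rule has over random guessing. By part (iii), the fraction one half cannot be increased.

\subsection{Asymptotic misclassification rate}
\label{sec:3.3}

The next theorem transfers these conclusions to the classifier \eqref{e:erm}. Here $L(\hat d_n)$ is the misclassification rate conditional on the training data, and $p$ is fixed.

\begin{theorem}\label{t:3}
Suppose that $\gamma_n\to0$ and $n\gamma_n^2/\log n\to\infty$. Then
\[
\limsup_{n\to\infty}L(\hat d_n)\le\LQ\qquad\text{almost surely}.
\]
If, in addition, $\pi_1f_1+\pi_2f_2$ is bounded away from zero on every ball, then $L(\hat d_n)\to\LQ$ almost surely.
\end{theorem}

\begin{corollary}\label{c:1}
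Let $\gamma_n$ be as in Theorem~\ref{t:3}. Then $L(\hat d_n)\to L^*$ almost surely for every pair of distinct absolutely continuous distributions on $\R^p$ if and only if $p$ is odd. If $p$ is even and an independent standard normal variable is appended to each training and test observation, the misclassification rate of the resulting classifier converges almost surely to $L^*$ for every such pair.
\end{corollary}

\section{Examples}
\label{sec:4}

We begin with a blind set that can be seen by hand. Let $A_R$ be the law of the first two coordinates of a uniform point on the sphere of radius $R$ in $\R^3$. Its density is proportional to $(R^2-\|\bx\|^2)^{-1/2}$ on the disc of radius $R$, and all its projections are uniform on $[-R,R]$. Take
\[
P_1=\tfrac14A_1+\tfrac34A_3,\qquad P_2=A_2 .
\]
Then $G_1(t;\bu)=G_2(t;\bu)=\frac12+\frac t4$ for $|t|\le1$, so the unit disc is blind. The likelihood ratio $f_1/f_2$ equals $4/3$ at its centre and tends to infinity at its edge. If $\pi_1=1/3$, the Bayes rule assigns points near the centre to $\Pi_2$ and points just inside the edge to $\Pi_1$. Every DQC takes one decision on the whole disc, and $\LQ>L^*$ by \eqref{e:sandwich}.

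Such failures require exact coincidences between the projected distributions. If there is a single direction in which $G_1$ and $G_2$ agree only on a Lebesgue null set, then $P(B)=0$, and so $\LQ=L^*$ in every dimension. This covers any two distinct non-degenerate normal populations.

The same conclusion holds when $P_2$ is the translate of an arbitrary absolutely continuous $P_1$ by $\boldsymbol\mu\ne\mathbf 0$. Indeed, in the direction of $\boldsymbol\mu$, the equality $G_1(t)=G_2(t)$ forces $G_1$ to be constant on $[t-\|\boldsymbol\mu\|,t]$ and $G_2$ to be constant on $[t,t+\|\boldsymbol\mu\|]$. Such values of $t$ have probability zero under both distributions. Weights of both signs are needed even in this model. With non-negative weights, every discrepancy is non-increasing along $\boldsymbol\mu$. However, for two shifted univariate Cauchy distributions with slightly unequal priors, one of the Bayes regions is a bounded interval.

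\section{Conclusions}
\label{sec:5}

We have shown that the only obstacle to the Bayes optimality of directional quantile classifiers is the set of points that the two populations rank equally in all directions. This set costs nothing in odd dimension, and up to $\pi_1\pi_2$ in even dimension. Absolute continuity is what makes the dimension meaningful: if the first example of Section~\ref{sec:4} is placed on a plane in $\R^3$, the available rules, and hence the failure, are unchanged.

The results concern two populations and fixed $p$, and give no rate of convergence. Criterion \eqref{e:erm} is not convex, and we do not offer an efficient algorithm for it. Nor do we claim consistency for the faster procedure of \citet{FGV22}, which uses one level and weights in closed form. Finally, the negative part of Corollary~\ref{c:1} refers to margins that dominate the sampling error of the quantiles. With much smaller margins, a rule could exploit chance differences between sample quantiles whose population values coincide, and Theorem~\ref{t:3} does not address that regime.

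\appendix
\section*{Appendix A - Proofs of Theorems}
\setcounter{section}{1}
\setcounter{subsection}{0}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of Lemma 1}
\begin{proof}
Put $\theta_0=G_1(\alpha)=G_2(\alpha)$ and $\theta_1=G_1(\beta)=G_2(\beta)$, interpreted as limits at infinite endpoints. On $(\alpha,\beta)$ we have $\theta_0\le G_2<G_1\le\theta_1$. Since $G_k\{Q_k(\theta)\}=\theta$, both quantile functions are strictly increasing, and
\[
\alpha<Q_1(\theta)<Q_2(\theta)<\beta\quad\text{for }\theta\in(\theta_0,\theta_1),\qquad
\lim_{\theta\downarrow\theta_0}Q_1(\theta)=\alpha,\qquad\lim_{\theta\uparrow\theta_1}Q_2(\theta)=\beta .
\]
Define
\[
b=\lim_{\theta\downarrow\theta_0}Q_2(\theta)\in[\alpha,\beta),\qquad a=\lim_{\theta\uparrow\theta_1}Q_1(\theta)\in(\alpha,\beta],\qquad T=\{a,b\}\cap\R .
\]
The function $N$ is continuous. It is non-decreasing on any interval where $G_2$ is constant, because $\nu_2$ vanishes there, and non-increasing on any interval where $G_1$ is constant.

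\emph{Step 1: the ends of the interval.} The function $G_2$ is constant on $(\alpha,b)$, and $G_1$ is constant on $(a,\beta)$; these intervals may be empty. By the assumption on the support of $\nu$, the function $N$ is constant near $a$ and near $b$, whether these are finite or not. Hence there are $b'\in(b,\beta)$ and $a'\in(\alpha,a)$ such that $N$ is non-decreasing on $(\alpha,b')$ and non-increasing on $(a',\beta)$.

Let $z_\theta(s)=(1-s)Q_1(\theta)+sQ_2(\theta)$ for $s\in[0,1]$. This is strictly increasing in $\theta$, and \eqref{e:annih} gives
\begin{equation}\label{a:average}
\int_0^1N\{z_\theta(s)\}\rd s=m\theta,\qquad\theta\in(\theta_0,\theta_1).
\end{equation}
The left side is non-decreasing for $\theta$ near $\theta_0$, where $Q_2(\theta)<b'$, so $m\ge0$. It is non-increasing for $\theta$ near $\theta_1$, where $Q_1(\theta)>a'$, so $m\le0$. Thus $m=0$.

Take $\theta_0<\theta<\theta'<\theta_1$ with $Q_2(\theta')<b'$. The continuous function $s\mapsto N\{z_{\theta'}(s)\}-N\{z_\theta(s)\}$ is non-negative and has zero integral. Therefore $N$ is constant on each interval $(z_\theta(s),z_{\theta'}(s))$. These open intervals cover $(Q_1(\theta),Q_2(\theta'))$, so $N$ is constant there, and the constant is zero by \eqref{a:average}. Letting $\theta\downarrow\theta_0$ shows that $N=0$ on $(\alpha,Q_2(\theta'))$. In the same way, $N=0$ on an interval with right endpoint $\beta$.

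\emph{Step 2: a maximum principle.} Put $M(t)=\int_\alpha^tN(s)\rd s$ for $t\in(\alpha,\beta)$. This function is continuously differentiable, zero near $\alpha$ and constant near $\beta$. By \eqref{e:annih},
\[
M\{Q_1(\theta)\}=M\{Q_2(\theta)\},\qquad\theta\in(\theta_0,\theta_1).
\]
Call $t\in(\alpha,\beta)$ a \emph{growth point} if $G_2(t')<G_2(t)$ for all $t'<t$. At such a point, $\theta=G_2(t)$ lies in $(\theta_0,\theta_1)$ and $t=Q_2(\theta)$. Hence $t^-=Q_1\{G_2(t)\}$ satisfies
\begin{equation}\label{a:back}
\alpha<t^-<t,\qquad M(t^-)=M(t).
\end{equation}
If an open subinterval of $(\alpha,\beta)$ has no growth point, then $G_2$ is constant on it. Otherwise it would contain the growth point $Q_2(\theta)$, for any $\theta$ strictly between two values that $G_2$ takes there.

We first show that $M\le0$. If not, $M$ has a positive maximum and a smallest maximiser $t\in(\alpha,\beta)$, at which $N(t)=0$. By \eqref{a:back}, $t$ is not a growth point. So $G_2$ is constant on $[t',t]$ for some $t'\in(\alpha,t)$. On that interval $N\le N(t)=0$, whence $M(t')\ge M(t)$. This contradicts the choice of $t$.

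Now let $c>\alpha$ be the supremum of those $t<\beta$ for which $M=0$ on $(\alpha,t]$, and suppose that $c<\beta$. Choose $c'\in(c,\beta)$ with $G_2(c')<G_1(c)$. Each growth point $t\in(c,c')$ has $t^-\le c$, so $M(t)=0$ by \eqref{a:back}. The open set $\{t\in(c,c'):M(t)<0\}$ is non-empty by the definition of $c$. Let $(t_1,t_2)$ be one of its components. It contains no growth point, so $N$ is non-decreasing on it. Moreover, $M(t_1)=0$ is a maximum of $M$, so $N(t_1)=0$. It follows that $M\ge0$ on $(t_1,t_2)$, a contradiction. Therefore $c=\beta$, and $N=M'=0$ on $(\alpha,\beta)$.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Let $\Omega_+$ and $\Omega_-$ be the open sets of pairs $(\bu,t)$ at which $G_1(t;\bu)-G_2(t;\bu)$ is positive and negative, respectively. The map $(\bu,t)\mapsto(-\bu,-t)$ exchanges them, and they are non-empty by the Cram\'er--Wold theorem. Fix a countable dense set $U$ of unit vectors. Let $Z$ be the union of the hyperplanes $\{\bu\tp\bx=t\}$, $\bu\in U$, for which $t$ is rational or belongs to the set $T$ that Lemma~\ref{l:1} attaches to some component of $\{G_1(\cdot;\bu)>G_2(\cdot;\bu)\}$.

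Put $N(t;\bu)=\nu\{H(\bu,t)\}$ and $m=\nu(\R^p)$. By \eqref{e:delta} and Fubini's theorem, the identities $\int\Delta_{\theta,\bu}\rd\nu=0$ are exactly \eqref{e:annih} for the projection of $\nu$ along $\bu$. For $\bu\in U$, this projection satisfies the other conditions of Lemma~\ref{l:1}. Hence $m=0$, and $N(t;\bu)=0$ whenever $(\bu,t)\in\Omega_+$ and $\bu\in U$. As $\nu$ is absolutely continuous, $N$ is jointly continuous, and so it vanishes on $\Omega_+$. It also vanishes on $\Omega_-$, because $N(t;\bu)=m-N(-t;-\bu)$. This proves the first assertion.

The second is an instance of the local support theorem \citep{Str82,BQ87}; we include a short proof. Let $\bx_0\notin B$. There are $\bu\in U$ and rationals $t_0<\bu\tp\bx_0<t_1$ such that $H(\bu,t)$ is informative for all $t\in[t_0,t_1]$. Use orthonormal coordinates $\bx=(\bw,z)$ with $z=\bu\tp\bx$ and $\bw\in\R^{p-1}$; for $p=1$, $\bw$ is absent. For all sufficiently small $\bxi\in\R^{p-1}$, the halfspaces $\{z+\bxi\tp\bw\le t\}$, $t\in[t_0,t_1]$, are informative, and
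\[
K\cap\{z+\bxi\tp\bw\le t_0\}=K\cap\{z\le t_0\},
\]
since $K$ is compact and misses $\{z=t_0\}$. Let $\nu'$ be the restriction of $\nu$ to $\{z>t_0\}$. By the first assertion, $\nu'\{z+\bxi\tp\bw\le t\}=0$ for all $t\le t_1$. Consequently,
\[
\int\chi(z+\bxi\tp\bw)\rd\nu'=0
\]
for every smooth function $\chi$ that vanishes on $[t_1,\infty)$. Differentiating at $\bxi=\mathbf0$ gives $\int\bw^\kappa\chi^{(|\kappa|)}(z)\rd\nu'=0$ for every multi-index $\kappa$.

Let $\phi$ be smooth with compact support in $(t_0,t_1)$. By repeated integration from $t_1$, each function $z^j\phi(z)$ can be written as $\chi^{(|\kappa|)}(z)$ with $\chi$ as above. Thus all moments of the compactly supported measure $\phi(z)\rd\nu$ vanish, and this measure is zero by the Weierstrass theorem. So $\nu$ vanishes on the neighbourhood $\{t_0<z<t_1\}$ of $\bx_0$. Countably many such neighbourhoods cover $B^c$.
\end{proof}

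\subsection{Proof of Theorem 1}
\begin{proof}
If $Q_1(\theta;\bu)<t<Q_2(\theta;\bu)$, then $G_1(t;\bu)\ge\theta>G_2(t;\bu)$, and similarly with the indices exchanged. So $H(\bu,t)$ is informative for every $t$ strictly between the two quantiles, and the open slab between them misses $B$. For any such $t$, \eqref{e:delta} gives
\[
\Delta_{\theta,\bu}(\by)=\{Q_2(\theta;\bu)-Q_1(\theta;\bu)\}\{I(\bu\tp\by\le t)-\theta\},\qquad\by\in B .
\]
If the quantiles are equal, $\Delta_{\theta,\bu}=0$. Hence every $d\in\cD$ agrees on $B$ with a member of $\cH$. Since $L_{B^c}(d)\ge L^*_{B^c}$, the left side of \eqref{e:formula} is at least the right side.

Conversely, fix $h\in\cH$ and $\epsilon>0$. The function $h$ takes finitely many values. By subtracting a small positive constant, we can make it nowhere zero without changing its rule. Define $h^*=h$ on $B$. On $B^c$, let $h^*=1$ where $\pi_1f_1>\pi_2f_2$, and $h^*=-1$ elsewhere. Then $|h^*|$ is bounded and bounded away from zero, and $L(h^*)=L^*_{B^c}+L_B(h)$.

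Since $P(Z)=0$, there is a compact set $K$ disjoint from $Z$ with $P(K^c)<\epsilon$. In the Hilbert space $L^2(K,P)$, consider the convex cone
\[
\mathcal R=\{r:\ r\ge0\ \ P_1\text{-almost everywhere and }r\le0\ \ P_2\text{-almost everywhere}\}.
\]
We claim that $h^*$ lies in the closure of the convex cone $\cD-\mathcal R$. If it does not, the separation theorem gives $g\in L^2(K,P)$ such that the measure $\mathrm{d}\nu=g\rd P$ on $K$ satisfies
\[
\int h^*\rd\nu>0,\qquad\int d\rd\nu=0\quad(d\in\cD),\qquad\int r\rd\nu\ge0\quad(r\in\mathcal R).
\]
The functions $-I(g>0,f_1=0)$ and $I(g<0,f_2=0)$ belong to $\mathcal R$. Substituting them for $r$ shows that $g_+\rd P\ll P_1$ and $g_-\rd P\ll P_2$. Lemma~\ref{l:2} therefore applies. It shows that $\nu$ is carried by $B$, where $h^*=h$, and that $\int h^*\rd\nu=\int h\rd\nu=0$. This contradiction proves the claim.

Choose $d_j\in\cD$ and $r_j\in\mathcal R$ with $d_j-r_j\to h^*$ in $L^2(K,P)$. On $K$, we have $d_j\ge d_j-r_j$ almost everywhere under $P_1$, and $d_j\le d_j-r_j$ almost everywhere under $P_2$. As $|h^*|$ is bounded away from zero,
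\[
\limsup_{j\to\infty}\{\pi_1P_1(d_j\le0)+\pi_2P_2(d_j\ge0)\}\le L(h^*)+P(K^c)\le L^*_{B^c}+L_B(h)+\epsilon .
\]
Since $h$ and $\epsilon$ are arbitrary, both statements of the theorem follow.
\end{proof}

\subsection{Proof of Lemma 3}

We use two known facts. The weak gradient of a function in $W^{1,1}_{\mathrm{loc}}$ vanishes almost everywhere on the zero set of the function \citep[Theorem 4.4]{EG15}. For $p\ge2$, if a function $w$ and its distributional Laplacian $\nabla^2w$ are both locally integrable, then $\nabla^2w=0$ almost everywhere on $\{w=0\}$ \citep[Theorem 1.1]{APR20}.

\begin{proof}
Put $f=f_1-f_2$. For $p=1$, apply the first fact to $G_1(\cdot;1)-G_2(\cdot;1)$, whose derivative is $f$.

Let $p\ge2$. The average of $\bu\,I(\bu\tp\by\le\bu\tp\bx)$ over the unit sphere is $(\bx-\by)/\|\bx-\by\|$ times a positive constant. Averaging $\bu\{G_1(\bu\tp\bx;\bu)-G_2(\bu\tp\bx;\bu)\}$ therefore shows that the difference of the spatial ranks,
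\[
\mathbf V(\bx)=\int\frac{\bx-\by}{\|\bx-\by\|}f(\by)\rd\by ,
\]
vanishes on $B$. For $0<j<p$, let $w_j=\|\cdot\|^{-j}*f$. This function is locally integrable, because its kernel is the sum of an integrable function and a bounded one. For the same reason $\mathbf V\in W^{1,1}_{\mathrm{loc}}$. In the sense of distributions,
\[
\operatorname{div}\mathbf V=(p-1)w_1,\qquad
\nabla^2w_j=j(j+2-p)\,w_{j+2}\quad(j+2<p),
\]
and, for $p\ge3$, $\nabla^2w_{p-2}$ is a non-zero multiple of $f$. The first fact gives $w_1=0$ almost everywhere on $B$. The second then gives, by induction, $w_j=0$ almost everywhere on $B$ for every odd $j<p$. If $p$ is odd, one more application, to $w_{p-2}$, yields $f=0$ almost everywhere on $B$.

If $p$ is even, we have found that $w_{p-1}=0$ almost everywhere on $B$. The rest of the proof is a version of the classical principle that balayage does not increase mass \citep{Lan72}. The Cauchy densities $q_s(\bx)=c_p\,s\,(s^2+\|\bx\|^2)^{-(p+1)/2}$, $s>0$, satisfy $q_s*q_t=q_{s+t}$ and $\int_0^\infty q_s(\bx)\rd s=c_p\|\bx\|^{1-p}/(p-1)$. Thus
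\[
v=\int_0^\infty q_s*f\rd s
\]
converges absolutely almost everywhere and vanishes almost everywhere on $B$. Fix $t>0$ and put $g=\int_0^tq_s*f\rd s$, an integrable function. Let $\mathsf C$ denote convolution with $q_t$, and let $\mathsf A$ denote multiplication by the indicator of $B^c$. Almost everywhere, $v=g+\mathsf Cv$ and $v=\mathsf Av$, so
\begin{equation}\label{a:iterate}
|v|\le\mathsf A|g|+\mathsf{AC}|v| .
\end{equation}
Furthermore, as $j\to\infty$,
\[
(\mathsf{AC})^j|v|\le\mathsf C^j|v|\le\int_{jt}^\infty q_s*|f|\rd s\le c_p\|f\|_1\int_{jt}^\infty s^{-p}\rd s\longrightarrow0 .
\]
Iterating \eqref{a:iterate} gives $|v|\le\sum_{j\ge0}\phi_j$, where $\phi_j=(\mathsf{AC})^j\mathsf A|g|$. Almost everywhere on $B$ we have $g=-\mathsf Cv$. Since $\mathsf C$ preserves integrals,
\[
\int_B|g|\le\sum_{j\ge0}\int_B\mathsf C\phi_j=\sum_{j\ge0}\Bigl(\int\phi_j-\int\phi_{j+1}\Bigr)\le\int\phi_0=\int_{B^c}|g| .
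\]
Finally, $g/t\to f$ in $L^1$ as $t\downarrow0$, which gives the stated inequality.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
(i) By Lemma~\ref{l:3}, $\pi_1f_1-\pi_2f_2=(\pi_1-\pi_2)f_1$ almost everywhere on $B$. This function does not change sign, so $e(B)=0$. Now apply \eqref{e:sandwich}.

(ii) By Lemma~\ref{l:3},
\[
\int_B\max(f_1,f_2)=\int_B|f_1-f_2|+\int_B\min(f_1,f_2)\le\frac12\int|f_1-f_2|+\int\min(f_1,f_2)=1 .
\]
The minimum of two numbers is at most any weighted average of them, so
\[
e(B)\le\int_B\bigl\{\pi_2(\pi_1f_1-\pi_2f_2)_++\pi_1(\pi_1f_1-\pi_2f_2)_-\bigr\}\le\pi_1\pi_2\int_B\max(f_1,f_2)\le\pi_1\pi_2 .
\]
If $\pi_1=\pi_2$, the first integral in this display is $\frac14\int_B|f_1-f_2|$, which is at most $\frac18\int|f_1-f_2|=\frac12(\frac12-L^*)$. Both bounds follow from \eqref{e:sandwich}.

(iii) Write $p=2q+2$ with $q\ge0$ an integer, and let $D$ be the closed unit ball. For $r\ge1$, define
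\[
a_r(\bx)=(r-\|\bx\|^2)^{-1/2}I(\|\bx\|^2<r).
\]
By scaling, the integral of $a_r$ over the hyperplane $\{\bu\tp\bx=s\}$ is $c\,(r-s^2)^q$ for $s^2<r$, and its integral over $\R^p$ is $c'r^{q+1/2}$, where $c,c'>0$ depend only on $p$. Therefore
\[
\int_{H(\bu,t)}a_r=\tfrac12c'r^{q+1/2}+c\int_0^t(r-s^2)^q\rd s,\qquad|t|\le1 .
\]
As a function of $r\in[1,\infty)$, the right side belongs to the space $E$ spanned by $1,r,\ldots,r^q$ and $r^{q+1/2}$. This is where we use that $p$ is even. Since $E$ has dimension $q+2$, there are points $r_1,\ldots,r_{q+2}\ge1$ and functions $l_1,\ldots,l_{q+2}\in E$ such that $\psi(r)=\sum_il_i(r)\psi(r_i)$ for all $\psi\in E$. Let $\sigma$ be the surface area of the unit sphere. For $\delta>0$, put
\[
b_\delta=\frac{a_1-a_{1+\delta}}{\sigma\sqrt\delta},\qquad
g_\delta=b_\delta-\sum_{i=1}^{q+2}\frac{l_i(1)-l_i(1+\delta)}{\sigma\sqrt\delta}\,a_{r_i}.
\]
Then $g_\delta$ has zero integral over every $H(\bu,t)$ with $|t|\le1$, and hence also over $\R^p$.

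Let $\delta\downarrow0$. The coefficients of the $a_{r_i}$ are $O(\sqrt\delta)$, so $\|g_\delta-b_\delta\|_1\to0$. Both $b_\delta$ and $g_\delta$ tend to zero almost everywhere. Up to a null set, $b_\delta$ is positive on $D$ and non-positive outside it, and
\[
\int_{D^c}|b_\delta|=\frac1{2\sqrt\delta}\int_1^{1+\delta}(1+\delta-s)^{-1/2}s^q\rd s\longrightarrow1,\qquad\int b_\delta=O(\sqrt\delta).
\]
It follows that
\begin{equation}\label{a:masses}
\int_D(g_\delta)_+\to1,\qquad\int_D(g_\delta)_-\to0,\qquad\int(g_\delta)_\pm\to1 .
\end{equation}

We now superimpose two scales by setting $f=\pi_2g_\delta-\pi_1g_{\delta'}$. For fixed $\delta$, the function $f_\pm-\pi_1(g_{\delta'})_\mp$ is bounded in absolute value by $\pi_2|g_\delta|$, and it converges almost everywhere to $\pi_2(g_\delta)_\pm$ as $\delta'\downarrow0$. Let first $\delta'\downarrow0$ and then $\delta\downarrow0$. Dominated convergence and \eqref{a:masses} give
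\[
\int_Df_+\to\pi_2,\qquad\int_Df_-\to\pi_1,\qquad\int f_+=\int f_-\to1 .
\]
Take $f_1=f_+/\int f_+$ and $f_2=f_-/\int f_-$. These densities are spherically symmetric and compactly supported, and $L^*=0$. Their difference is a multiple of $f$, so $D\subseteq B$. By \eqref{e:sandwich}, for suitable $\delta$ and $\delta'$,
\[
\LQ\ge\min\{\pi_1P_1(D),\pi_2P_2(D)\}>\pi_1\pi_2-\epsilon .
\]

For the smooth example, convolve both densities with the same smooth, spherically symmetric density supported in $\eta D$, where $0<\eta<1$. Then mix each of them with the standard normal density, giving the latter weight $\eta$. The ball $(1-\eta)D$ is blind for the new pair. As $\eta\downarrow0$, the new densities converge in $L^1$ to the old ones. Hence, for small $\eta$, the new pair has $L^*<\epsilon$ and $\LQ\ge e\{(1-\eta)D\}>\pi_1\pi_2-\epsilon$.
\end{proof}

\subsection{Proofs of Theorem 3 and Corollary 1}
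\begin{proof}[Proof of Theorem 3]
We write $\Pr$ for probability with respect to a test pair $(\bX,\ell)$, conditional on the training data.

\emph{Step 1: uniform convergence.} This step is the usual margin argument \citep{KP02}; the inequalities it uses can be found in \citet[Section 3]{BBL05}. Halfspaces have Vapnik--Chervonenkis dimension $p+1$. Hence their Rademacher average is $O(\sqrt{p/n})$ and, almost surely,
\begin{equation}\label{a:vc}
\epsilon_n:=\max_k\sup_{\bu,t}|\hat G_k(t;\bu)-G_k(t;\bu)|=O\bigl(\sqrt{\log n/n}\bigr)=o(\gamma_n).
\end{equation}
By \eqref{e:delta} and \eqref{e:norm}, $\hat\cD_n$ is contained in the non-random class $\mathcal F$ of functions
\[
\by\mapsto c+\int I(\bu\tp\by\le t)\rd\lambda(\bu,t),
\]
where $|c|\le1$ and the signed measure $\lambda$ has total variation at most $1$. By convexity, the Rademacher average of $\mathcal F$ is also $O(\sqrt{p/n})$. Let $\varphi_n$ equal $1$ on $(-\infty,\gamma_n/2]$, equal $0$ on $[\gamma_n,\infty)$, and be linear in between. By symmetrisation and contraction, the supremum over $d\in\mathcal F$ of the absolute difference between the sample and population means of $\varphi_n\{\ell\,d(\bX)\}$ has expectation $O(\gamma_n^{-1}\sqrt{p/n})=o(1)$. Since $0\le\varphi_n\le1$, the bounded differences inequality and the Borel--Cantelli lemma show that this supremum tends to zero almost surely. Therefore the event $E_n=\{\ell\,\hat d_n(\bX)\le\gamma_n/2\}$ satisfies, almost surely,
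\begin{equation}\label{a:margin}
\Pr(E_n)\le\min_{d\in\hat\cD_n}\frac1n\sum_{i=1}^nI\{\ell_i\,d(\bX_i)\le\gamma_n\}+o(1).
\end{equation}

\emph{Step 2: the upper bound.} Fix $\epsilon>0$. By the last statement of Theorem~\ref{t:1}, there are $d\in\cD$ and $\eta>0$ with $\Pr\{\ell\,d(\bX)\le3\eta\}<\LQ+\epsilon$. By \eqref{e:delta}, each term of $d$ depends continuously, in the supremum norm, on its level and its two quantiles. Quantile functions are left-continuous and have countably many jumps. We may thus lower each level slightly, to a continuity point of both quantile functions in the corresponding direction, while changing $d$ by less than $\eta$ uniformly.

At these levels the sample quantiles converge almost surely. So the sample version $\tilde d_n$ of the modified discrepancy eventually satisfies $\sup|\tilde d_n-d|\le2\eta$. For some constant $\rho>0$, it also eventually satisfies $\rho\tilde d_n\in\hat\cD_n$. Once $\gamma_n\le\rho\eta$, the inequality $\ell_i\,\rho\tilde d_n(\bX_i)\le\gamma_n$ implies $\ell_i\,d(\bX_i)\le3\eta$. Using \eqref{a:margin} and the strong law of large numbers, and letting $\epsilon\downarrow0$ along a sequence, we obtain
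\begin{equation}\label{a:En}
\limsup_{n\to\infty}\Pr(E_n)\le\LQ\qquad\text{almost surely}.
\end{equation}
Every misclassification by $\hat d_n$ belongs to $E_n$, so the first assertion follows.

\emph{Step 3: the sample discrepancy on the blind set.} Assume now the additional condition, and let $D_R$ be the ball of radius $R$ centred at the origin. There is $c_R>0$ such that, for every $\bu$, the distribution function $G=\pi_1G_1+\pi_2G_2$ of $\bu\tp\bX$ has density at least $c_R$ on $[-R,R]$.

Fix $\theta$ and $\bu$, and let $W$ be the open interval between $\hat Q_1(\theta;\bu)$ and $\hat Q_2(\theta;\bu)$. Up to a sign and an additive constant, $\hat\Delta_{\theta,\bu}(\by)$ equals
\[
\int_{W\cap(-R,R)}I(\bu\tp\by\le t)\rd t,\qquad\by\in D_R .
\]
For $t\in W$, the level $\theta$ lies between $\hat G_1(t;\bu)$ and $\hat G_2(t;\bu)$. If $H(\bu,t)$ is not informative, this implies $|G(t;\bu)-\theta|\le\epsilon_n$. Such values of $t$ in $(-R,R)$ have Lebesgue measure at most $2\epsilon_n/c_R$. The remaining values form a countable union of disjoint open intervals. No point of $B$ projects into any of these intervals, so the integral over each of them agrees on $B$ with a multiple of the indicator of an informative halfspace. Keep finitely many intervals, so that the others have total length at most $\epsilon_n/c_R$. Then $\hat\Delta_{\theta,\bu}$ is within $3\epsilon_n/c_R$ of a member of $\cH$, uniformly on $B\cap D_R$.

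By \eqref{e:norm}, the absolute weights of $\hat d_n$ sum to at most $1$. In view of \eqref{a:vc}, almost surely for all large $n$ there is $h_n\in\cH$ with
\begin{equation}\label{a:close}
|\hat d_n-h_n|<\gamma_n/4\qquad\text{on }B\cap D_R .
\end{equation}

\emph{Step 4: the lower bound.} Put $\Lambda=\inf_{h\in\cH}L_B(h)$. Since $\Pr(E_n,\bX\notin B)\ge L^*_{B^c}$, Theorem~\ref{t:1} and \eqref{a:En} give $\Pr(E_n,\bX\in B)\le\Lambda+o(1)$. Let $A_n^\pm$ be the event that $\bX\in B\cap D_R$ and that the rule defined by $h_n\pm\gamma_n/4$ misclassifies $(\bX,\ell)$. Both functions belong to $\cH$, so $\Pr(A_n^\pm)\ge\Lambda-P(D_R^c)$.

On $A_n^+\cup A_n^-$ we have $\ell\,h_n(\bX)\le\gamma_n/4$, so $E_n$ occurs by \eqref{a:close}. On $A_n^+\cap A_n^-$ we have $\ell\,h_n(\bX)\le-\gamma_n/4$, so $\hat d_n$ misclassifies. Hence
\[
L_B(\hat d_n)\ge\Pr(A_n^+)+\Pr(A_n^-)-\Pr(E_n,\bX\in B)\ge\Lambda-2P(D_R^c)-o(1).
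\]
Adding $L_{B^c}(\hat d_n)\ge L^*_{B^c}$ and letting $R\to\infty$ through the integers gives $\liminf_nL(\hat d_n)\ge\LQ$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary 1]
For odd $p$, combine Theorem~\ref{t:2}(i), the first part of Theorem~\ref{t:3}, and the inequality $L(\hat d_n)\ge L^*$. For even $p$, take the smooth positive densities of Theorem~\ref{t:2}(iii) with $\epsilon<\pi_1\pi_2/2$. The second part of Theorem~\ref{t:3} gives $L(\hat d_n)\to\LQ>L^*$. Finally, appending the noise variable produces two distinct absolutely continuous distributions in the odd dimension $p+1$, with the same Bayes rate.
\end{proof}

\end{document}
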